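# Necessary and Sufficient Conditions for Negative Imaginary State Feedback Equivalence of Arbitrary Proper Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which linear time-invariant systems can be turned into a minimal negative imaginary (NI) system, without poles at the origin, by static state feedback. The known solution covers square, strictly proper, minimal plants with no zero at the origin. We remove all of these assumptions on the plant. The resulting conditions are controllability with a nonzero output, linear independence of certain output directions, and inequalities between minimal indices that are void for right invertible plants. With direct feedthrough, a plant satisfying them may have right half-plane zeros, or infinite zeros of order greater than two. We also characterize equivalence to a minimal strongly strictly NI system, and find the least order of a dynamic state feedback that gives a minimal NI closed loop. Examples illustrate the conditions.

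## I. INTRODUCTION

Negative imaginary (NI) systems [1]–[3] model flexible structures with colocated force inputs and position outputs. Their importance comes from a robustness property: stability of the positive feedback loop of an NI system and a strictly NI system is decided by the gains at zero and infinite frequency. Both the definition and the stability theory allow direct feedthrough [4]. It is therefore natural to ask which proper plants can be made NI by feedback.

The corresponding question for passivity is classical [5]–[7]. Shi, Petersen and Vladimirov raised the NI question in [8] and obtained the most general linear result known to us in [9, Theorem 1]. They consider a minimal, square, strictly proper plant with input and output matrices of full rank and no zero at the origin. Such a plant can be made minimal and NI exactly when, after an output transformation, it has relative degree at most two and is weakly minimum phase. The nonlinear extensions [10], [11] also start from a normal form of relative degree at most two. A related synthesis problem, with a separate prescribed disturbance input, has been treated by matrix inequalities [2], [12] and Riccati equations [13], [14]. That problem is not considered here.

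In this paper, we solve the equivalence problem for every quadruple $(A,B,C,D)$. From a zero chain of length $k$ we retain all $k$ vectors if the zero lies in the open right half-plane, the first $\lfloor k/2\rfloor$ if it is imaginary and nonzero, and the first $\lceil k/2\rceil$ if it is at the origin or at infinity. A controllable, right invertible plant can be made minimal and NI if and only if the output directions of the vectors retained from a canonical set of chains are linearly independent. For other plants, the singular part of the zero pencil contributes further vectors and a set of inequalities.

The main contribution is this criterion (Theorem 1), which contains [9, Theorem 1] and explains its form. In a strictly proper plant, the first vectors of the chains at infinity already use up all output directions, so nothing else may be retained. With feedthrough, neither of the two conditions of [9] is necessary, and the answer is no longer determined by the locations and orders of the zeros.

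Several tools have earlier sources. Zero pencils go back to [15]. Pencils with the dissipative structure used below are studied by Mehl, Mehrmann and Wojtylak [16], mainly for a semidefinite energy, whereas ours is in general indefinite. The use of Hankel matrices on singular blocks also appears there. First halves of imaginary Jordan chains are familiar from Riccati equations and inequalities [17], [18]. The index inequalities are those of Heymann's feedback simulation theorem [19], and our argument for minimality is in the spirit of [20].

Section II collects background results. Section III proves the main theorem. Section IV treats strongly strictly NI (SSNI) systems, and Section V treats dynamic feedback. Examples and conclusions follow in Sections VI and VII.

**Notation:** $M^T$ and $M^*$ are the transpose and conjugate transpose of $M$, and $j$ is the imaginary unit. OLHP and ORHP are the open left and right half-planes. The standard basis vectors are $e_a$, and $N$ is the shift matrix with $Ne_1=0$ and $Ne_a=e_{a-1}$. A property of real parameters is *generic* if it holds outside the zero set of a nonzero polynomial. A matrix that depends polynomially on the parameters has full rank generically if it has full rank once. Finitely many generic properties hold together somewhere in every nonempty open set.

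## II. PRELIMINARIES

**Definition 1 (NI Systems [3]).** A square real-rational proper matrix $R(s)$ is NI if:

1. it has no pole at the origin or in the ORHP;
2. $j[R(j\omega)-R(j\omega)^*]\ge0$ whenever $\omega>0$ and $j\omega$ is not a pole;
3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jR(s)$ is Hermitian positive semidefinite.

**Definition 2 (SSNI Systems [21]).** Such a matrix $R(s)$ is SSNI if its poles lie in the OLHP and $\Psi(\omega)=j[R(j\omega)-R(j\omega)^*]$ satisfies $\Psi(\omega)>0$ for $\omega>0$, $\lim_{\omega\to\infty}\omega\Psi(\omega)>0$ and $\lim_{\omega\to0}\Psi(\omega)/\omega>0$.

**Lemma 1 (NI Lemma [3]).** A square minimal realization $(A,B,C,D)$ is NI if and only if $\det A\neq0$, $D=D^T$, and some real $Y=Y^T>0$ satisfies $AY+YA^T\le0$ and $B+AYC^T=0$.

**Lemma 2 (Kronecker Form [22]).** In suitable bases of its domain and codomain, a pair $(E,F)$ of complex matrices of equal size is a direct sum of:

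- *finite blocks* $(I_k,\ \lambda I_k+N)$ of size $k$ at $\lambda\in\mathbb C$;
- *infinite blocks* $(N,\ I_k)$ of size $k$ at $\lambda=\infty$;
- *wide blocks* $([I_\epsilon\ \ 0],\ [0\ \ I_\epsilon])$ of size $\epsilon\times(\epsilon+1)$, with $\epsilon\ge0$;
- *tall blocks* $([I_{\kappa-1}\ \ 0]^T,\ [0\ \ I_{\kappa-1}]^T)$ of size $\kappa\times(\kappa-1)$, with $\kappa\ge1$.

The blocks are unique up to order. For a real pair, the bases can be taken real, except that the blocks at nonreal $\lambda$ occur in pairs with conjugate bases.

**Lemma 3 (Symmetrizer [23]).** For each real square $J$, there is a real nonsingular $W=W^T$ with $J^TW=WJ$.

## III. STATE FEEDBACK EQUIVALENCE OF A PROPER SYSTEM TO AN NI SYSTEM

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $n,m,p\ge1$. The feedback $u=K_xx+K_vv$, with $v\in\mathbb R^p$, gives the closed loop
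$$(A_c,B_c,C_c,D_c)=(A+BK_x,\ BK_v,\ C+DK_x,\ DK_v).\tag{2}$$

**Definition 3 (cf. [9]).** The system (1) is *state feedback equivalent to an NI system* if (2) is minimal and NI for some real $K_x$ and $K_v$.

We work with a pencil in place of a normal form. Let $\Gamma=\begin{bmatrix}B\\ D\end{bmatrix}$ and
$$\mathcal Z=\{z=(\xi,\eta)\in\mathbb C^n\times\mathbb C^p:\ B^T\xi+D^T\eta=0\}.$$
On $\mathcal Z$, define
$$Ez=\xi,\qquad Fz=A^T\xi+C^T\eta,\qquad \pi z=\eta .$$
We call $\pi z$ the *output direction* of $z$, and put $\mathcal Z_0=\ker\pi\subset\mathcal Z$. By the eigenvector test, $(A,B)$ is controllable if and only if
$$\ker(F-\lambda E)\cap\mathcal Z_0=\{0\}\quad\text{for all }\lambda\in\mathbb C.\tag{3}$$

All blocks below are those of this pair $(E,F)$. The finite and infinite blocks describe the finite and infinite zeros of (1). Let $G(s)=C(sI-A)^{-1}B+D$. For $\lambda$ not an eigenvalue of $A$, $\pi$ maps $\ker(F-\lambda E)$ bijectively onto $\ker G(\lambda)^T$. Hence wide blocks are absent exactly when $G$ is right invertible.

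**Definition 4 (Critical Subspace).** Put $z_0=0$. Vectors $z_1,\dots,z_k\in\mathcal Z$, possibly dependent, form a *chain at* $\lambda\in\mathbb C$ if $(F-\lambda E)z_a=Ez_{a-1}$ for $1\le a\le k$. They form a *chain at* $\infty$ if $Ez_a=Fz_{a-1}$ for $1\le a\le k$. The first $c(\lambda,k)$ vectors of a chain are *critical*, where
$$c(\lambda,k)=\begin{cases}0,&\lambda\in\text{OLHP},\\ \lfloor k/2\rfloor,&\lambda\in j\mathbb R\setminus\{0\},\\ \lceil k/2\rceil,&\lambda\in\{0,\infty\},\\ k,&\lambda\in\text{ORHP}.\end{cases}$$
The *critical subspace* $\mathcal C$ is the span of all critical vectors.

**Lemma 4.** In any Kronecker basis, $\mathcal C$ is spanned by all basis vectors of the wide blocks, together with the first $c(\lambda,k)$ basis vectors of each finite or infinite block of size $k$ at $\lambda$.

*Proof.* The basis of a finite or infinite block is a chain. The basis of a wide block, followed by any number of zero vectors, is a chain at $0$. Thus the listed vectors are critical.

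Conversely, consider a chain of length $k$ at $\lambda$. Its components vanish on each block where $F-\lambda E$ (or $E$, if $\lambda=\infty$) is injective. Only the wide blocks and the blocks at $\lambda$ remain, which settles the case $\lambda\in$ ORHP.

Let $\lambda\in j\mathbb R\cup\{\infty\}$. On a block of size $k_0$ at $\lambda$, the components satisfy $N^az_a=0$ and $z_a=N^{k-a}z_k$. A nonzero entry of $z_a$ therefore has index at most
$$\min\{a,\ k_0-k+a\}\le (k_0+2a-k)/2 .$$
For $a\le c(\lambda,k)$, this index is at most $c(\lambda,k_0)$. ∎

Let $\epsilon_i$ and $\kappa_l$ be the numbers of rows of the wide and tall blocks, and define
$$q_*=\max_{d\ge0}\Big(\sum_{\epsilon_i\le d}\epsilon_i-\sum_{\kappa_l\le d}\kappa_l\Big)\ \ge0 .\tag{4}$$
We will show that equivalence is characterized by the following conditions.

- **C1.** $(A,B)$ is controllable and $[C\ \ D]\ne0$.
- **C2.** $\mathcal C\cap\mathcal Z_0=\{0\}$. That is, the vectors listed in Lemma 4 have linearly independent output directions.
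- **C3.** $q_*=0$.

We first eliminate the feedback matrices.

**Definition 5.** A *certificate* is a nonsingular $T\in\mathbb R^{n\times n}$ such that $Q:=-(T+T^T)\ge0$ and the form
$$W(z,z')=(Ez)^*\,T\,Fz'$$
is Hermitian on $\mathcal Z$ and positive definite on $\mathcal Z_0$.

**Lemma 5.**

(a) If (2) satisfies the conditions of Lemma 1 with the matrix $Y$, then $T=A_cY$ is a certificate.

(b) Let $T$ be a certificate. There is a real symmetric $H_0$ with $H_0z=(TFz,0)$ for all $z\in\mathcal Z$. For real symmetric $X\in\mathbb R^{m\times m}$, define
$$\begin{bmatrix}S&-B_c\\-B_c^T&-D_c\end{bmatrix}=H_0+\Gamma X\Gamma^T,\qquad A_c=ST^{-T},\qquad C_c=-B_c^TT^{-T}.\tag{5}$$
Then $(A_c,B_c,C_c,D_c)$ has the form (2). The set of $X$ for which $S>0$ is open and nonempty. On this set, the conditions of Lemma 1 hold with $A_cY=T$.

*Proof.* (a) On $\mathcal Z$ we have $Fz=A_c^T\xi+C_c^T\eta$ and $B_c^T\xi+D_c\eta=0$. Since $TC_c^T=-B_c$,
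$$W(z,z')=\xi^*A_cYA_c^T\xi'+\eta^*D_c\eta' .$$
This form is Hermitian, and it is positive definite on $\mathcal Z_0$. Also, $T$ is nonsingular and $T+T^T\le0$.

(b) Let the columns of $Z$ be a real orthonormal basis of $\mathcal Z$, and let $U=\begin{bmatrix}TFZ\\0\end{bmatrix}$. Then $Z^TU$ represents $W$ and is symmetric. We can take
$$H_0=UZ^T+ZU^T-ZZ^TUZ^T .$$
The term $\Gamma X\Gamma^T$ vanishes on $\mathcal Z$. So (5) gives $A_c^T\xi+C_c^T\eta=Fz$ and $B_c^T\xi+D_c^T\eta=0$ on $\mathcal Z=\ker\Gamma^T$. Hence
$$\begin{bmatrix}A_c-A&B_c\\ C_c-C&D_c\end{bmatrix}=\Gamma\,[K_x\ \ K_v]$$
has a real solution.

Write $S=S_0+BXB^T$. On $\ker B^T$, the form of $S_0$ is the restriction of $W$ to $\mathcal Z_0$, which is positive definite. Thus $S>0$ for $X=\sigma I$ with $\sigma$ large. Whenever $S>0$, the matrix $A_c$ is nonsingular, and $Y=T^TS^{-1}T>0$ satisfies $A_cY=T$ and $B_c+A_cYC_c^T=0$. ∎

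**Lemma 6.** If a certificate exists, then C2 and C3 hold.

*Proof.* As $W$ is Hermitian, we also have $W(z,z')=(Fz)^*T^TEz'$. In particular, $W(z,\cdot)=0$ if $Ez=0$ or $Fz=0$. Moreover, if $E\dot z=Fz$ and $E\dot z'=Fz'$ for vectors in $\mathcal Z$, then
$$W(\dot z,z')+W(z,\dot z')=-(Fz)^*QFz'.\tag{6}$$
Take chains $z_1,\dots,z_k$ at $\lambda$ and $z'_1,\dots,z'_{k'}$ at $\mu$, and put $w_{a,b}=W(z_a,z'_b)$. For finite $\lambda$ and $\mu$, (6) gives
$$(\bar\lambda+\mu)w_{a,b}+w_{a-1,b}+w_{a,b-1}=-(Fz_a)^*QFz'_b .\tag{7}$$

*Step 1: if $\lambda\in j\mathbb R$, then $QFz_a=0$ for $a\le\lceil k/2\rceil$.* Take the two chains equal, and assume the claim for indices below $a$. Since $2a-1\le k$, (7) gives
$$w_{a-1,a}=-w_{a-2,a+1}=\dots=\pm w_{0,2a-1}=0 .$$
Then $w_{a,a-1}=0$ as well. Now (7) with $b=a$, together with $Q\ge0$, gives $QFz_a=0$.

*Step 2: critical vectors at the same point of $j\mathbb R\cup\{\infty\}$ are $W$-orthogonal.* Let $\lambda=\mu\in j\mathbb R$, and let $z_a$ and $z'_b$ be critical. By symmetry, assume $a\le b$. By Step 1, the right side of (7) vanishes for first indices up to $a$. If $\lambda\ne0$, then $a+b\le k'$ and $w_{a,b}=\pm w_{0,a+b}=0$. If $\lambda=0$, then $a+b-1\le k'$ and $w_{a,b}=\pm w_{1,a+b-1}=0$, because $Fz_1=0$.

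Replacing $(E,F,T)$ by $(F,E,T^T)$ preserves $W$ and $Q$, and turns chains at $\infty$ into chains at $0$. This proves the claim at $\infty$. It also shows that $QEz_a=0$ for critical vectors at $\infty$.

*Step 3: a critical vector $z_a$ at $\lambda\in j\mathbb R\cup\{\infty\}$ is $W$-orthogonal to every chain at a finite $\mu\neq\lambda$.* For finite $\lambda$, we have $\bar\lambda+\mu\ne0$, and the claim follows from (7) and Step 1 by induction on $a+b$. For $\lambda=\infty$, apply (6) with $z=z_{a-1}$ and $\dot z=z_a$. Since $QFz_{a-1}=QEz_a=0$, we get $w_{a,b}=-\mu w_{a-1,b}-w_{a-1,b-1}$. Induction on $a$ gives the claim.

*Step 4: C2 holds.* By Lemma 4, $\mathcal C=\mathcal C_0+\mathcal C_+$, where $\mathcal C_0$ is spanned by the critical vectors at points of $j\mathbb R\cup\{\infty\}$, and $\mathcal C_+$ by the blocks in the ORHP. Steps 2 and 3 give $W(\mathcal C_0,\mathcal C)=0$. On $\mathcal C_+$ we have $F=EJ$ with $-J$ Hurwitz. By (6), the matrix $W_+$ of $W$ on $\mathcal C_+$ satisfies $J^*W_++W_+J\le0$, so $W_+\le0$. Thus $W\le0$ on $\mathcal C$, while $W$ is positive definite on $\mathcal Z_0$.

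*Step 5: C3 holds.* Let $z_1,\dots,z_{\epsilon+1}$ be the real basis of a wide block. Put
$$z(s)=\sum_{a=1}^{\epsilon+1}s^{a-1}z_a,\qquad \xi(s)=Ez(s)=\sum_{a=1}^{\epsilon}s^{a-1}\xi_a .$$
Then $Fz(s)=s\xi(s)$. Step 1, applied to this basis extended by zero vectors, gives $Q\xi(s)=0$. Equating the two expressions for $W(z,z(s))$, for real $z\in\mathcal Z$, now yields
$$(T\xi(s))^T(F+sE)=0 .$$
In Kronecker coordinates, a polynomial row annihilating $F+sE$ is supported on the tall blocks. On each of them, it is a polynomial multiple of $(1,-s,\dots,(-s)^{\kappa-1})$. Our row has degree at most $\epsilon-1$, so only blocks with $\kappa\le\epsilon$ occur.

The rows $(T\xi_a)^T$ from all wide blocks with $\epsilon_i\le d$ therefore lie in a space of dimension $\sum_{\kappa_l\le d}\kappa_l$. They are independent because $T$ is nonsingular. Hence $q_*=0$. ∎

We now construct a certificate in Kronecker coordinates. Under a change of basis, $T$ transforms by congruence, and $W$ has the matrix $E^*TF$. The resulting $T$ is real in the original coordinates provided that real blocks receive real matrices and conjugate blocks receive conjugate matrices.

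**Lemma 7.** Let $(E,F)$ be a finite or infinite block of size $k$ at $\lambda\notin$ OLHP. Let $c=c(\lambda,k)$ and $\delta>0$. There is a nonsingular $T$, real if $\lambda\in\mathbb R\cup\{\infty\}$, such that
$$T+T^*\le0,\qquad E^*TF\ \text{is Hermitian},\tag{8}$$
and $E^*TF\ge\operatorname{diag}(0_c,I_{k-c})-\delta I$. If $\lambda\in$ ORHP, or if $k=1$ and $\lambda\in\{0,\infty\}$, one can take $T+T^*<0$.

*Proof.* For finite $\lambda$, write $J=\lambda I+N$. If $\lambda\in$ ORHP, solve $J^*P+PJ=I$ and take $T=-\tau PJ^{-1}$ with $\tau>0$ small. The case $\lambda=\infty$ follows from the case $\lambda=0$ by transposing $T$. So let $\lambda\in j\mathbb R$.

For $c<a\le k$, let $V_a$ be the symmetric matrix whose $(i,l)$ entry is $(-1)^{i-a}$ if $i+l=2a$, and zero otherwise. Each $V_a$ equals $TJ$ for a skew-Hermitian $T$:

- If $\lambda\ne0$, then $2a\ge k+1$, so $V_aN+N^TV_a=0$. Take $T=V_aJ^{-1}$.
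- If $\lambda=0$, then $2a\ge k+2$, so the first column of $V_a$ vanishes. Take $T_{il}=(-1)^{i-a}$ for $i+l=2a-1$, and zero otherwise.

Let $\Pi_a=\operatorname{diag}(0_{a-1},I_{k-a+1})$, with $\Pi_{k+1}=0$. The form of $V_a$ is the squared modulus of the $a$th coordinate, plus products that each involve a coordinate of index greater than $a$. So for every $\delta'>0$ there is $\gamma>0$ with
$$V_a+\gamma\Pi_{a+1}\ge\Pi_a-\delta'I .$$
Descending induction on $a$ shows that, for every $\delta'>0$, some nonnegative combination of $V_a,\dots,V_k$ is at least $\Pi_a-\delta'I$. This gives a matrix $T_0$ satisfying (8) with $T_0J\ge\Pi_{c+1}-\tfrac{\delta}{2}I$. If $c=k$, take $T_0=0$.

There is also a nonsingular $T_1$ satisfying (8). For $\lambda\ne0$, let $V$ be antidiagonal with $V_{il}=j^{\,i-l}$ for $i+l=k+1$. Then $V$ is Hermitian and $VN+N^TV=0$, so we take $T_1=VJ^{-1}$. For $\lambda=0$, let $T_1$ be antidiagonal with entry $\theta_i$ in row $i$, where
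$$\theta_i=(-1)^i\ \ (k\text{ even}),\qquad \theta_i=\begin{cases}-(-1)^{h-i},&i\le h,\\ \ \ (-1)^{h-i},&i>h\end{cases}\ \ (k=2h-1).$$
Since $\theta_i=\theta_{k+2-i}$ for $i\ge2$, the matrix $T_1N$ is symmetric. Also, $T_1+T_1^T$ equals $0$ for even $k$ and $-2e_he_h^T$ for odd $k$.

For all sufficiently small $\tau>0$, the matrix $T=T_0+\tau T_1$ has the required properties. ∎

Let $(E_w,F_w)$ and $(E_t,F_t)$ be the direct sums of the wide and of the tall blocks. The next lemma is a matrix version of the sufficiency part of Heymann's theorem [19]. We include a direct proof.

**Lemma 8.** If $q_*=0$, there is a real matrix $\Omega$ of full column rank with
$$E_t^T\Omega F_w+F_t^T\Omega E_w=0.\tag{9}$$

*Proof.* For one tall and one wide block with $\kappa\le\epsilon$, (9) is satisfied by $[0\ \ \Sigma\ \ 0]$, where $\Sigma=\operatorname{diag}(1,-1,1,\dots)$ has size $\kappa$ and occupies any $\kappa$ consecutive columns.

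Order the positive $\epsilon_i$ and the $\kappa_l$ nondecreasingly. Split the column indices of $\Omega$ into consecutive intervals $\mathcal I_i$ of lengths $\epsilon_i$, and the row indices into consecutive intervals $\mathcal J_l$ of lengths $\kappa_l$. Regard both as sets of positive integers.

Since $q_*=0$, the $\mathcal J_l$ cover the $\mathcal I_i$, and $\kappa_l\le\epsilon_i$ whenever $\mathcal J_l$ meets $\mathcal I_i$. In particular, each $\mathcal J_l$ meets at most two of the $\mathcal I_i$. Whenever $\mathcal J_l$ meets $\mathcal I_i$, place $\Sigma$ in the rows $\mathcal J_l$ and in the columns given by the nearest translate of $\mathcal J_l$ contained in $\mathcal I_i$. This translate contains $\mathcal J_l\cap\mathcal I_i$. Set all other entries to zero. Then (9) holds.

Suppose $\Omega g=0$ and $g_r\ne0$, with $r\in\mathcal J_l\cap\mathcal I_i$. If $\mathcal J_l$ met only $\mathcal I_i$, its rows would force $g_r=0$. So it also meets either $\mathcal I_{i+1}$ or $\mathcal I_{i-1}$.

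In the first case, its rows give $g_{r+\kappa_l}=-g_r\ne0$. The index $r+\kappa_l$ lies in $\mathcal I_{i+1}$ and beyond $\mathcal J_l$, so its row interval does not meet $\mathcal I_i$. The first case therefore applies to $r+\kappa_l$ as well. Repeating this gives an infinite increasing sequence of indices, which is impossible. In the second case, the same argument gives an infinite decreasing sequence. Hence $g=0$. ∎

**Lemma 9.** If C1–C3 hold, there is a certificate $T$ such that
$$\ker(TF-\lambda T^TE)\cap\mathcal Z_0=\{0\}\quad\text{for all }\lambda\in\mathbb C.\tag{10}$$

*Proof.* Write the sum of the blocks in the OLHP as $(I,J_s)$ in a real basis. Let the subscript $r$ refer to the remaining finite and infinite blocks. Put $\mathcal U(\lambda)=\ker(F_w-\lambda E_w)\subset\mathcal C$. Its dimension is the number of wide blocks, for every $\lambda$.

*Step 1: choice of basis.* We arrange that, for each eigenvalue $\lambda$ of $J_s$,
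$$\big(\mathcal U(-\lambda)\oplus\ker(J_s-\lambda I)\big)\cap\mathcal Z_0=\{0\}.\tag{11}$$
By (3), $\pi$ is injective on $\mathcal K=\ker(F-\lambda E)=\mathcal U(\lambda)\oplus\ker(J_s-\lambda I)$. Hence
$$\mathcal K'=\{z\in\mathcal K:\ \pi z\in\pi\,\mathcal U(-\lambda)\}$$
has dimension at most $\dim\mathcal U(\lambda)$. We can therefore choose a complement of $\mathcal U(\lambda)$ in $\mathcal K$ that meets $\mathcal K'$ trivially.

This complement has a basis obtained by adding a vector of $\mathcal U(\lambda)$ to the first basis vector of each block at $\lambda$. As $F_w-\lambda E_w$ is surjective, each added vector starts a chain at $\lambda$ of any length inside the wide blocks. Add that chain to the basis of the block, and add its image under $E$ to the corresponding basis vectors of $\mathbb C^n$. Make real choices for real $\lambda$ and conjugate choices for conjugate $\lambda$.

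The result is another Kronecker basis, in which $\ker(J_s-\lambda I)$ is the chosen complement. Since $\pi$ is injective on $\mathcal U(-\lambda)$ by C2, (11) follows.

*Step 2: construction.* In these coordinates, let $\Pi$ be the projection onto the basis vectors not listed in Lemma 4. By C2, there is $\delta>0$ with $\|\Pi z\|^2\ge3\delta\|z\|^2$ on $\mathcal Z_0$. Define, in the order $w,t,r,s$,
$$T=\operatorname{diag}\left(\begin{bmatrix}0&-\tau\Omega^T\\ \tau\Omega&T_t\end{bmatrix},\ T_r,\ W_sJ_s^{-1}\right),\tag{12}$$
where:

- $\Omega$ is given by Lemma 8, and $T_r$ is given blockwise by Lemma 7.
- $W_s$ is real symmetric, with $W_s>I$ and $J_s^TW_s+W_sJ_s<0$. These conditions define a nonempty open set.
- $T_t$ is block diagonal, with Hankel blocks $-\gamma\big[\int_{-1}^0\rho^{a+b-2}d\rho\big]_{a,b=1}^{\kappa_l}$ and $\gamma>0$.

We have $T_t<0$. The blocks of $E_t^TT_tF_t$ are $\gamma\big[\int_{-1}^0(-\rho)\rho^{a+b-2}d\rho\big]_{a,b=1}^{\kappa_l-1}>0$, and we fix $\gamma$ so large that they are at least $I$.

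For $\tau>0$, we have $T+T^*\le0$. The matrix $T$ is nonsingular because $T_t<0$ and $\Omega$ is injective. By (9), $W=E^*TF$ is Hermitian. For a fixed small $\tau$, we get $W\ge\Pi-2\delta I$. Thus $T$ is a certificate for every $W_s$ in the open set above.

*Step 3: (10) for $\Re\lambda\ge0$.* In the original coordinates, suppose $TFz=\lambda T^T\xi$ with $z=(\xi,0)\ne0$ in $\mathcal Z_0$. Then $0<W(z,z)=\lambda\,\xi^*T^T\xi$. So $\lambda\ne0$ and
$$-\tfrac12\xi^*Q\xi=W(z,z)\,\Re(1/\lambda)\ge0 .$$
Hence $Q\xi=0$, that is, $T^T\xi=-T\xi$. This gives $(F+\lambda E)z=0$, contrary to (3).

*Step 4: (10) for $\Re\lambda<0$.* In Kronecker coordinates, suppose $f:=TFz=\lambda T^*Ez$. Since $F^*T^*E=E^*TF$, we have $(F-\bar\lambda E)^*f=0$. The map $F-\bar\lambda E$ is surjective on the $w$ and $r$ blocks, so $f_w=0$ and $f_r=0$. By (12), this means
$$\Omega^TF_tz_t=\Omega^TE_tz_t=0,\qquad F_rz_r=E_rz_r=0 .$$
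In particular, $z_r=0$. With $g=(F_t-\lambda E_t)z_t$, the $t$ component of $TFz=\lambda T^*Ez$ reads
$$\tau\Omega(F_w+\lambda E_w)z_w+T_tg=0 .$$
Multiplying by $g^*$ and using $\Omega^Tg=0$ gives $g=0$. Hence $z_t=0$ and $z_w\in\mathcal U(-\lambda)$. Together with the $s$ component, this shows that
$$z\in\mathcal U(-\lambda)\oplus\ker\big((J_s^T-\lambda I)W_s\big).\tag{13}$$

If $\lambda$ is not an eigenvalue of $J_s$, the subspace in (13) lies in $\mathcal C$, and C2 gives (10). For each of the finitely many eigenvalues, we need the map
$$(z_w,z_s)\mapsto\big(\pi(z_w+z_s),\ (J_s^T-\lambda I)W_sz_s\big),\qquad z_w\in\mathcal U(-\lambda),$$
to be injective. This is a full rank condition on a matrix that is affine in $W_s$. For the matrix $W_s$ of Lemma 3, it reduces to (11). It therefore holds for generic symmetric $W_s$, and we choose such a $W_s$ in the open set of Step 2. ∎

It remains to make the closed loop minimal.

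**Lemma 10.** Suppose C1 holds and $T$ is a certificate satisfying (10). Then the realization (5) is minimal for generic $X$.

*Proof.* For $\Theta\in\{T,T^T\}$, put
$$P_X(s)=\begin{bmatrix}S-s\Theta\\-B_c^T\end{bmatrix}.$$
By the eigenvector tests, $P_X(\lambda)$ is injective for all $\lambda$ exactly when (5) is controllable (for $\Theta=T$) or observable (for $\Theta=T^T$). This property is also the Kalman observability condition for $(\Theta^{-1}S,B_c^T)$, whose matrix is polynomial in $X$. So it suffices to find one suitable $X$ for each $\Theta$, without requiring $S>0$.

If $B^T\xi=0$, then $S\xi=TF(\xi,0)$. Thus (3) and (10) give, for all $X$ and $\lambda$,
$$(S-\lambda T)\xi\ne0\quad\text{and}\quad(S-\lambda T^T)\xi\ne0\qquad\text{for }0\neq\xi\in\ker B^T.\tag{14}$$

Fix $\Theta$. Choose $X$ to minimize $\nu(X)=\sum_\lambda\dim\ker P_X(\lambda)$, which is finite because $\Theta$ is nonsingular. Suppose $P_X(\lambda_0)\xi=0$ with $\xi\ne0$. Consider the following conditions on $u\in\mathbb R^m$:

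1. $\xi^TBu\ne0$;
2. $\Gamma u\notin\operatorname{im}P_X(\lambda_0)$;
3. $[P_X(s)\ \ \Gamma u]$ has normal rank $n+1$.

Each fails on a subspace of $\mathbb R^m$. We check that these subspaces are proper. For the first condition, this follows from (14).

If the second failed for all $u$, then $\ker P_X(\lambda_0)^T\subset\mathcal Z$. This kernel has dimension at least $p+1$, so it contains a nonzero vector $(\xi',0)$. Then $B^T\xi'=0$ and $(S-\lambda_0\Theta^T)\xi'=0$, contrary to (14).

If the third failed for all $u$, then $D+B_c^T(S-s\Theta)^{-1}B\equiv0$. By (14), the pair $(\Theta^{-1}S,\Theta^{-1}B)$ is controllable. Hence $D=0$ and $B_c=0$. Then $C=C_c=0$, contrary to C1.

Choose $u$ satisfying all three conditions. We have
$$P_{X+\sigma uu^T}(s)=[P_X(s)\ \ \Gamma u]\begin{bmatrix}I\\ \sigma(Bu)^T\end{bmatrix}.$$
By the third condition, this matrix is injective outside a finite set of points that does not depend on $\sigma$. At these points, its rank does not decrease for small $\sigma$. At $\lambda_0$, for $\sigma\neq0$, the second condition shows that its kernel is $\ker P_X(\lambda_0)\cap\ker(Bu)^T$. By the first condition, this is strictly smaller than $\ker P_X(\lambda_0)$. Thus $\nu$ decreases, a contradiction. Hence $\nu(X)=0$. ∎

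**Theorem 1.** The system (1) is state feedback equivalent to an NI system if and only if C1, C2 and C3 hold. In particular, a right invertible system is state feedback equivalent to an NI system if and only if it is controllable and satisfies C2.

*Proof.* **Sufficiency.** Take the certificate of Lemma 9. By Lemmas 5(b) and 10, there is an $X$ for which $S>0$ and (5) is minimal. By Lemmas 5(b) and 1, this realization is an NI closed loop of (1).

**Necessity.** Minimality of (2) implies C1. Lemmas 1 and 5(a) give a certificate, and Lemma 6 gives C2 and C3.

For a right invertible system, $[C\ \ D]\ne0$ and there are no wide blocks, so $q_*=0$. ∎

We now specialize to the two extreme cases of the feedthrough matrix.

**Corollary 1.** Let $D=0$ and $\operatorname{rank}C=p$. Then (1) is state feedback equivalent to an NI system if and only if:

1. $(A,B)$ is controllable;
2. some nonsingular $T_y$ gives $T_yC=\begin{bmatrix}C_O\\C_T\end{bmatrix}$, where $C_TB=0$ and $\begin{bmatrix}C_OB\\C_TAB\end{bmatrix}$ has full row rank;
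3. every finite block is either in the OLHP, or of size one at a nonzero imaginary point.

*Proof.* Here $\ker E=\{0\}\times\mathbb C^p\subset\mathcal C$, and $\pi$ maps $\ker E$ bijectively onto $\mathbb C^p$. So C2 means $\mathcal C=\ker E$. The rank assumption excludes wide blocks with $\epsilon=0$. By Lemma 4, C2 therefore holds exactly when condition 3 holds, there are no wide blocks, and all infinite blocks have size at most two. C3 is then automatic.

The last two requirements say that every chain of length three at $\infty$ has $z_1=0$. Such a chain starting at $(0,\eta)$ exists exactly when $\eta^TCB=0$ and $\eta^TCAB$ lies in the row space of $CB$. Choose $T_y$ so that $C_OB$ has full row rank and $C_TB=0$. Then $\eta=0$ is the only such vector exactly when the matrix in condition 2 has full row rank. ∎

For $m=p$, condition 2 is the relative degree condition of [9]. Condition 3 says that the plant is weakly minimum phase and has no zero at the origin. Thus we recover [9, Theorem 1]. Its hypothesis on the origin turns out to be necessary, and its observability hypothesis can be dropped.

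**Corollary 2.** Let $D$ be square and nonsingular. Then (1) is state feedback equivalent to an NI system if and only if it is controllable and $B^T$ is injective on the span of the first $c(\lambda,k)$ vectors of the chains in a Jordan basis of $(A-BD^{-1}C)^T$.

*Proof.* On $\mathcal Z$ we have $\eta=-D^{-T}B^T\xi$. With $\xi$ as the coordinate, $E=I$ and $F=(A-BD^{-1}C)^T$. Apply Lemma 4 and Theorem 1. ∎

## IV. STATE FEEDBACK EQUIVALENCE OF A PROPER SYSTEM TO AN SSNI SYSTEM

The SSNI problem is solved in [9, Theorem 3] for minimal, square, strictly proper plants. We treat the general system (1), again requiring a minimal closed loop.

**Theorem 2.** The closed loop (2) can be made minimal and SSNI if and only if:

1. the system (1) is controllable and right invertible, and satisfies C2;
2. $\operatorname{rank}B\ge p$;
3. there is no block at a nonzero imaginary point, and all blocks at $0$ and $\infty$ have size one.

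*Proof.* Suppose (2) satisfies the conditions of Lemma 1. Put $T=A_cY$ and $\Phi(s)=C_c(sI-A_c)^{-1}$. The closed-loop transfer matrix is $R(s)=D_c+C_cYC_c^T-s\Phi(s)YC_c^T$, so
$$j[R(j\omega)-R(j\omega)^*]=\omega\,\Phi(j\omega)Q\Phi(j\omega)^* .$$
A minimal NI closed loop is therefore SSNI exactly when $A_c$ is Hurwitz and
$$\Phi(j\omega)Q\Phi(j\omega)^*>0\ \ \text{for all }\omega\in\mathbb R,\qquad C_cQC_c^T>0.\tag{15}$$

**Sufficiency.** Conditions C1–C3 hold, and there are no wide blocks. By the last statement of Lemma 7, the certificate (12) can be taken with $Q>0$. Then $A_c$ is Hurwitz whenever $S>0$, and (15) holds as soon as $B_c=-TC_c^T$ has rank $p$. By Lemmas 5(b) and 10, it is enough to show that this rank is attained for one $X$, and hence for generic $X$.

Choose $X$ to maximize $\operatorname{rank}B_c$, and suppose $B_c\eta=0$ for a real $\eta\ne0$. If $D^T\eta=0$, then $z=(0,\eta)\in\mathcal Z$ satisfies $Ez=0$ and $TFz=-B_c\eta=0$, which requires a wide block. So $D^T\eta\ne0$. As $\operatorname{rank}B\ge p>\operatorname{rank}B_c$, there is a real $u$ with $\eta^TDu\ne0$ and $Bu\notin\operatorname{im}B_c$. Replacing $X$ by $X+uu^T$ changes $B_c$ to $B_c-Bu(Du)^T$, which has larger rank. This is a contradiction.

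**Necessity.** Controllability and C2 follow from Theorem 1. By (15), $BK_v=-TC_c^T$ has rank $p$, which gives condition 2.

Let $z_1=(\xi,\eta)$ start a chain of length one at $j\omega\neq0$, or of length two at $j\omega=0$. In the first case, (7) with $a=b=1$ gives $Q\xi=0$. In the second, $Fz_1=0$ gives $w_{1,2}=0$, and (7) with $a=b=2$ gives $Q\xi=QFz_2=0$. In both cases $\xi=\Phi(-j\omega)^*\eta$, so (15) forces $z_1=0$.

For a chain of length two at $\infty$, we have $z_1=(0,\eta)$. Exchanging $E$ and $F$ as in Lemma 6 gives $QC_c^T\eta=QFz_1=0$, so again $z_1=0$. These facts exclude wide blocks and give condition 3. ∎

## V. DYNAMIC STATE FEEDBACK OF LEAST ORDER

A dynamic state feedback of order $q\ge0$ has the form
$$\dot x_e=L_xx+L_ex_e+L_vv,\qquad u=K_xx+K_ex_e+K_vv,\tag{16}$$
with $x_e\in\mathbb R^q$ and $v\in\mathbb R^p$. The next result shows that $q_*$ counts the controller states that are needed.

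**Theorem 3.** Some feedback (16) of order $q$ makes the closed loop, with state $(x,x_e)$, minimal and NI if and only if C1 and C2 hold and $q\ge q_*$.

*Proof.* The feedbacks (16) are exactly the static feedbacks for (1) augmented by $\dot x_e=u_e$. The augmentation does not affect C1. The augmented space $\mathcal Z$ consists of the vectors $((\xi,0),\eta)$ with $B^T\xi+D^T\eta=0$, and $E$ and $F$ acquire $q$ zero rows. Hence C2 is unchanged, and $q$ tall blocks with $\kappa=1$ are added. By (4), the augmented system satisfies C3 exactly when $q\ge q_*$. Apply Theorem 1. ∎

In particular, if a right invertible plant can be made minimal and NI by dynamic state feedback, then static feedback suffices.

## VI. ILLUSTRATIVE EXAMPLES

**Example 1 (An infinite zero of order four).** Consider
$$\dot x_1=x_2+u_2,\quad \dot x_2=x_3,\quad \dot x_3=x_4,\quad \dot x_4=u_1,\qquad y=(x_1,u_2),$$
which is controllable and has $G(s)=\begin{bmatrix}s^{-4}&s^{-1}\\0&1\end{bmatrix}$. The pencil is a single infinite block of size four, with the chain
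$$(0,e_1),\quad(e_1,-e_2),\quad(e_2,0),\quad(e_3,0).$$
The two critical output directions, $e_1$ and $-e_2$, are independent, so Theorem 1 applies. A certificate is
$$T=\begin{bmatrix}0&0&0&-1\\0&0&1&0\\0&-1&0&1\\1&0&-1&-1\end{bmatrix},$$
and one feedback obtained from (5) is
$$u_1=x_1-x_3-x_4-v_1-v_2,\qquad u_2=-x_1-2x_2-2x_4-2v_2 .$$
Indeed, $T+T^T=\operatorname{diag}(0,0,0,-2)$, $B_c=-TC_c^T$ and $D_c=\operatorname{diag}(0,-2)$. The matrix $S=A_cT^T$ is symmetric, with
$$\xi^TS\xi=\xi_1^2+\xi_4^2+(\xi_2-\xi_4)^2+(\xi_3-\xi_1-\xi_4)^2 .$$
The closed-loop transfer matrix is
$$R(s)=\frac1{\chi(s)}\begin{bmatrix}2s^2+1&-2s^3-2s+1\\2s^3+2s+1&-2s^4-2s^2+2s+3\end{bmatrix},$$
where $\chi(s)=s^4+2s^3+4s^2+s+1$. Since $\det R=2/\chi$, the realization is minimal. It is NI by Lemma 1.

**Example 2 (Directions matter).** Take minimal realizations of
$$G_1=\operatorname{diag}\Big(\frac{s-1}{s+1},\ \frac{s-2}{s+1}\Big),\qquad G_2=\operatorname{diag}\Big(\frac{(s-1)(s-2)}{(s+1)^2},\ 1\Big).$$
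Both have $D=I$ and simple zeros at $1$ and $2$, so neither is weakly minimum phase. For $G_1$, the output directions are $e_1$ and $e_2$, and $u=-v$ gives an NI system. For $G_2$, both directions are multiples of $e_1$. By Theorem 3, no static or dynamic state feedback makes $G_2$ minimal and NI.

**Example 3 (C3 cannot be omitted).** Let $\dot x=u$ and $y=(x,u)$. The pencil is one wide block with $\epsilon=1$. Conditions C1 and C2 hold, but $q_*=1$. So static feedback fails, and one controller state suffices. The feedback $\dot x_e=-x+v_1$, $u=x_e-v_2$ gives the minimal NI system
$$R(s)=\frac1{s^2+1}\begin{bmatrix}1&-s\\ s&-s^2\end{bmatrix}.$$

## VII. CONCLUSION

Theorem 1 characterizes the proper linear systems that static state feedback can make minimal and NI, with no restriction on their dimensions, feedthrough, ranks or zeros. Its central requirement is linear independence of the critical output directions. The relative degree and weak minimum phase conditions of [9] are the strictly proper case of this requirement. Theorems 2 and 3 give the corresponding SSNI criterion and the exact order required of a dynamic state feedback.
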